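\documentclass[letterpaper, 11pt, fleqn]{article}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newcommand{\e}{{\rm e}}
\newcommand{\whp}{w.h.p.}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Short Proof of the Lower Bound for Random Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalapala and Moore showed that a random instance of EC3, or Positive 1-in-3 SAT, is satisfiable with high probability when it has $r < 0.546$ clauses per variable. Their proof follows a greedy algorithm through a system of differential equations, which is solved numerically. We give a short proof, checkable by hand, that covers all $r < 0.55$. It applies the second moment method to the solutions in which one third of the variables are true, and comes down to one inequality in one real variable.
\end{abstract}

\section{Introduction}

In many random constraint satisfaction problems, solutions seem to disappear abruptly when the number $r$ of clauses per variable reaches a critical value $r^*$. To bound $r^*$ from below, one shows that at a given density a solution exists with high probability (\whp), that is, with probability tending to $1$ as the number $n$ of variables grows.

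The problem considered here is EC3, the case of Exact Cover in which every element lies in three of the given sets. Regarding sets as variables and elements as clauses turns it into Positive 1-in-3 SAT: a clause is a set of three boolean variables, and it demands that exactly one of them be true.

Kalapala and Moore~\cite{km} proved that random EC3 formulas are \whp\ satisfiable for $r<0.546$, which is the best earlier bound we know of. In the other direction, Knysh, Smelyanskiy and Morris~\cite{knysh} gave the upper bound $0.644$. Raymond, Sportiello and Zdeborov\'a~\cite{rsz} extended the analysis of~\cite{km} to formulas with negations, and their non-rigorous cavity calculation puts $r^*$ near $0.626$. We give a simpler proof of the theorem of~\cite{km}, with a slightly better constant.

\begin{theorem}
\label{thm:lower}
Let $\phi(n,r)$ be an EC3 formula on $n$ variables with $\lfloor rn\rfloor$ clauses, drawn independently and uniformly from all $\binom n3$ clauses. For every fixed $0<r<0.55$,
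\[
\lim_{n\to\infty}\Pr[\phi(n,r)\mbox{ is satisfiable}]=1 .
\]
\end{theorem}

The proof in~\cite{km} first obtains satisfiability with positive probability from the Short Clause algorithm. This takes a two-type branching process, Wormald's differential equation theorem, separate arguments for the start and the end of the run, and a numerical integration showing that an eigenvalue peaks at about $0.996$. We replace all of these by a count of pairs of solutions, using Stirling's formula and elementary calculus. The only numerical inputs are the values of $\ln 10$ and $\ln(5/4)$. Like~\cite{km}, we then reach high probability through a sharp threshold theorem, and the proof is complete at the end of Section~\ref{sec:lower}. Section~\ref{sec:cycles}, which is optional, shows that the sharp threshold can be avoided too.

The tools are known. The second moment scheme is that of Achlioptas and Moore~\cite{am}. The closest earlier work is by Boufkhad and Dubois~\cite{bd}, and the idea of counting only ``characteristic'' solutions, those with a suitably chosen fraction of true variables, is theirs. The lower bound they state for Positive 1-in-$k$ SAT is $(\log k)/k$, which for $k=3$ falls short of $0.546$. Moore~\cite{moore} used the second moment and small subgraph conditioning to locate the threshold for \emph{regular} instances, and Section~\ref{sec:cycles} adapts his cycle count. What we add is the observation that the plain second moment already passes $0.546$, and a short proof of the inequality that this requires.

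\section{The lower bound}
\label{sec:lower}

We first pass to a more convenient model. We then write the second moment in terms of two explicit functions, compare these functions, and deduce Theorem~\ref{thm:lower}.

\paragraph{The model.}
For $n$ divisible by $3$, let $\psi(n,r)$ consist of $m=\lfloor rn\rfloor$ ordered triples, whose $3m$ positions are filled with independent uniformly random variables. Such a clause is satisfied if exactly one of its positions holds a true variable. For any $n$ and fixed $r<r'$, putting $n'=3\lceil n/3\rceil$, we have
\begin{equation}
\Pr[\phi(n,r)\mbox{ is satisfiable}]\ \ge\ \Pr[\psi(n',r')\mbox{ is satisfiable}]-o(1).
\label{eq:model}
\end{equation}
Indeed, delete from $\psi(n',r')$ each clause that repeats a variable or uses one of the $n'-n\le2$ extra variables. The expected number of deletions is $O(1)$, so \whp\ at least $rn$ clauses survive. Given their number, the survivors are independent uniform EC3 clauses on $n$ variables, and the first $\lfloor rn\rfloor$ of them can serve as $\phi(n,r)$.

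\paragraph{Two moments.}
Call an assignment \emph{balanced} if exactly $n/3$ variables are true, and let $Z$ be the number of balanced solutions of $\psi(n,r)$. A balanced assignment satisfies a random clause with probability $3\cdot\frac13\cdot(\frac23)^2=\frac49$, so $E[Z]=\binom{n}{n/3}(4/9)^m$.

Given two balanced assignments, let $p_{ab}$ be the fraction of variables with value $a$ in the first and $b$ in the second, where $1$ means true. These fractions depend on a single parameter $\rho\in[-\frac12,1]$, whose possible values are spaced $9/(2n)$ apart:
\[
p_{11}=\frac{1+2\rho}{9},\qquad p_{10}=p_{01}=\frac{2-2\rho}{9},\qquad p_{00}=\frac{4+2\rho}{9}.
\]
If both assignments satisfy a clause, their true positions either coincide or differ. So both satisfy a random clause with probability
\[
3p_{11}p_{00}^2+6p_{10}p_{01}p_{00}=\Bigl(\frac49\Bigr)^2 f(\rho),
\qquad\mbox{where}\quad f(\rho)=1+\frac34\rho^2+\frac12\rho^3\ \ge\ 1 .
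\]
The point of the fraction $1/3$ is that $f$ has no linear term. Since the clauses are independent,
\begin{equation}
\frac{E[Z^2]}{E[Z]^2}=\sum_\rho q(\rho)f(\rho)^m ,
\label{eq:ratio}
\end{equation}
where $q(\rho)$ is the fraction of ordered pairs of balanced assignments with parameter $\rho$. Stirling's formula, in the form $k!=\Theta(\sqrt{k+1}\,(k/\e)^k)$ for all $k\ge0$, gives uniformly in $\rho$
\begin{equation}
q(\rho)=\frac{(n/3)!^2\,(2n/3)!^2}{n!\,\prod_{a,b}(p_{ab}n)!}
=\Theta\biggl(\frac{n^{3/2}}{\prod_{a,b}\sqrt{p_{ab}n+1}}\biggr)\,\e^{-nI(\rho)},
\label{eq:stirling}
\end{equation}
where, with $0\ln0=0$,
\[
I(\rho)=\frac19\Bigl[(1+2\rho)\ln(1+2\rho)+4(1-\rho)\ln(1-\rho)+(4+2\rho)\ln\Bigl(1+\frac\rho2\Bigr)\Bigr].
\]

\paragraph{The inequality.}
We compare $\ln f$ with $I$ by putting a cubic between them. Let $y(\rho)=\rho^2(0.844+0.115\rho)$. We claim that
\begin{equation}
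\ln f(\rho)\ \le\ y(\rho)\ \le\ \frac{I(\rho)}{0.55}
\qquad\mbox{for } -\tfrac12\le\rho\le1 .
\label{eq:key}
\end{equation}

For the right-hand inequality it suffices, by continuity, to treat the open interval. There
\[
I'(\rho)=\frac29\ln\frac{(1+2\rho)(1+\rho/2)}{(1-\rho)^2},
\qquad
I''(\rho)=\frac19\Bigl[\frac4{1+2\rho}+\frac4{1-\rho}+\frac2{2+\rho}\Bigr].
\]
Thus $I(0)=I'(0)=0$, and $I''$ is convex. It follows that $I(\rho)/\rho^2=\int_0^1(1-t)I''(t\rho)\,dt$ is convex, and so lies above its tangent line $A+B\rho$ at $\rho=\frac12$. From $I(\frac12)=\frac59\ln\frac54$ and $I'(\frac12)=\frac29\ln10$ we get
\[
A=\frac{20}3\ln\frac54-\frac49\ln10=0.46425\ldots,\qquad
B=\frac89\ln10-\frac{80}9\ln\frac54=0.06324\ldots
\]
As $|\rho|\le1$, we have $A+B\rho\ge0.4642+0.06325\rho=0.55\,(0.844+0.115\rho)$, as required.

For the left-hand inequality, note that $y\ge0$ and $y^2/2\ge\rho^4(0.356+0.097\rho)$. Hence
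\[
\e^{y}-f\ \ge\ 1+y+\frac{y^2}2-f\ \ge\ \frac{\rho^2}{1000}\,\bigl(94-385\rho+356\rho^2+97\rho^3\bigr).
\]
In terms of $s=\rho-\frac12\ge-1$, the last factor is
\[
2.625+43.75s+(501.5+97s)s^2\ \ge\ 2.625+43.75s+400s^2 .
\]
This is positive because $43.75^2<4\cdot2.625\cdot400$, and~\eqref{eq:key} is proved.

\paragraph{Positive probability.}
Fix $r<0.55$ and let $c=(0.55-r)/2$. By~\eqref{eq:key},
\[
I(\rho)-r\ln f(\rho)\ \ge\ (0.55-r)\,y(\rho)\ \ge\ c\rho^2 .
\]
The prefactor in~\eqref{eq:stirling} is $O(n^{-1/2})$ for $|\rho|\le\frac14$, and $O(n^{3/2})$ for each of the $O(n)$ other values of $\rho$. Therefore
\begin{equation}
\sum_\rho q(\rho)f(\rho)^{rn}\ \le\ O(n^{-1/2})\sum_\rho \e^{-cn\rho^2}+O(n^{5/2})\,\e^{-cn/16}\ =\ O(1),
\label{eq:bounded}
\end{equation}
since $\sum_\rho \e^{-cn\rho^2}\le1+\frac{2n}9\int_{-\infty}^{\infty}\e^{-cnx^2}dx=O(\sqrt n)$. By Cauchy--Schwarz, $\Pr[Z>0]\ge E[Z]^2/E[Z^2]$, and~\eqref{eq:ratio} and~\eqref{eq:bounded} bound this away from zero. By~\eqref{eq:model}, the probability that $\phi(n,r)$ is satisfiable is then bounded away from zero for every fixed $r<0.55$ and all large $n$.

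\paragraph{High probability.}
We use the sharp threshold theorem of Creignou and Daud\'e~\cite{cd} and Istrate~\cite[Corollary 1]{istrate}, which rests on the work of Friedgut and Bourgain~\cite{friedgut}. Suppose a boolean constraint is violated by both constant assignments, forces the value of no variable, and implies no relation $x_i\ne x_j$. Then random formulas built from it have a sharp threshold: there is a sequence $r^*(n)$ such that, for each $\eps>0$, they are \whp\ satisfiable at densities below $(1-\eps)r^*(n)$ and \whp\ unsatisfiable at densities above $(1+\eps)r^*(n)$. (In~\cite{istrate} each possible clause is included independently. This makes no difference, since satisfiability is monotone, the number of clauses in that model is concentrated, and $O(n)$ draws \whp\ repeat no clause.)

The 1-in-3 constraint meets these hypotheses. Given $r<0.55$, choose $r'\in(r,0.55)$ and $\eps\in(0,1)$ with $r/(1-\eps)<r'/(1+\eps)$. Since $\phi(n,r')$ is satisfiable with probability bounded away from zero, $r'\le(1+\eps)r^*(n)$ for all large $n$. Hence $r<(1-\eps)r^*(n)$ for all large $n$, and Theorem~\ref{thm:lower} is proved.

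\section{Avoiding the sharp threshold}
\label{sec:cycles}

The last step can instead be done by the small subgraph conditioning method of Robinson and Wormald~\cite{rw} and Janson~\cite{janson}. We give the argument in full, since it shows that Theorem~\ref{thm:lower} needs only textbook probability. Fix $0<r<0.55$ and let $L=Z/E[Z]$. By~\eqref{eq:model}, it is enough to show that $\Pr[L=0]\to0$.

We first find the limit of~\eqref{eq:ratio}. Under $q$ the count $p_{11}n$ is hypergeometric, and $\rho$ has mean $0$ and variance $1/(n-1)$. So $\sqrt n\,\rho$ tends in distribution to a standard normal $\xi$, and $f(\rho)^m$ tends to $\e^{3r\xi^2/4}$. Applying~\eqref{eq:bounded} at a slightly larger density shows that $f(\rho)^m$ is uniformly integrable. Thus
\[
E[L^2]\ \to\ V=(1-3r/2)^{-1/2}.
\]

Next we count cycles in the bipartite multigraph that has one edge for each position, joining its clause to its variable. Let $X_\ell$ be the number of cycles with $\ell\ge1$ clauses. A cycle is described, in $2\ell$ ways, by a list of $\ell$ distinct clauses, a list of $\ell$ distinct variables, and an ordered pair of distinct positions in each clause. Two given positions hold two given variables with probability $n^{-2}$, so
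\[
E[X_\ell]\to\lambda_\ell=\frac{(6r)^\ell}{2\ell}.
\]

Now weight each formula by $L$. The resulting \emph{planted} distribution picks a balanced assignment uniformly, and then picks independent uniform clauses that it satisfies. By symmetry we may fix the assignment. The probability $n^{-2}$ above is now multiplied by $0$, $\frac32$ or $\frac34$, according as two, one or none of the two variables are true. Since the fractions of true and false variables are $\frac13$ and $\frac23$, summing over the values around the cycle shows that the planted mean of $X_\ell$ tends to
\[
\lambda_\ell\,{\rm tr}\begin{pmatrix}0&1\\ 1/2&1/2\end{pmatrix}^{\!\ell}=\lambda_\ell(1+\delta_\ell),
\qquad\mbox{where}\quad\delta_\ell=(-1/2)^\ell .
\]

In both distributions, the same count shows that tuples of vertex-disjoint cycles contribute to each joint factorial moment, in the limit, the corresponding product of means. Any other tuple of distinct cycles has a union with $v$ vertices and $e>v$ edges. There are finitely many such shapes, each with $O(n^v)$ placements of probability $O(n^{-e})$, so these tuples contribute $o(1)$. By the method of moments, for fixed $k$ the vector $X=(X_1,\ldots,X_k)$ tends to a vector of independent Poisson variables with the means just computed.

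Call its limit law $\mu$ in the original distribution and $\nu$ in the planted one, and put $w(x)=\nu(x)/\mu(x)=\prod_{\ell\le k}(1+\delta_\ell)^{x_\ell}\e^{-\lambda_\ell\delta_\ell}$. Since $\sum_{\ell\ge1}\lambda_\ell\delta_\ell^2=\sum_{\ell\ge1}(3r/2)^\ell/(2\ell)=\ln V$, we have
\[
E_\mu[w^2]=\exp\sum_{\ell\le k}\lambda_\ell\delta_\ell^2\ \xrightarrow{k\to\infty}\ V,
\qquad
E_\mu[1/w]=\exp\sum_{\ell\le k}\frac{\lambda_\ell\delta_\ell^2}{1+\delta_\ell}\le V^2 .
\]
For a finite set $S$ of vectors, let $W=w(X)$ if $X\in S$, and $W=0$ otherwise. Both $E[W^2]$ and $E[LW]$ tend to $\sum_{x\in S}\mu(x)w(x)^2$. For any $\eta>0$, the event $L=0$ implies $W<\eta$ or $(L-W)^2\ge\eta^2$. Markov's inequality, applied to $1/w$ and to $(L-W)^2$, gives
\[
\limsup_{n\to\infty}\Pr[L=0]\ \le\ 1-\mu(S)+\eta V^2+\frac1{\eta^2}\Bigl(V-\sum_{x\in S}\mu(x)w(x)^2\Bigr).
\]
Let $S$ grow to include all vectors, then let $k\to\infty$, and finally let $\eta\to0$. The right side tends to zero, as required.

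\section{Conclusion}

Counting balanced solutions shows that the threshold of random EC3, if it exists, is at least $0.55$. This particular count cannot go much further: $I(\frac12)=\frac59\ln f(\frac12)$, so the ratio~\eqref{eq:ratio} grows exponentially once $r>5/9$. Conditioning on the degrees of the variables before taking moments might close more of the gap to the upper bound of~\cite{knysh}.

\end{document}
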